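# Maximum likelihood for mixtures under multiplicative censoring: a sharp consistency threshold and limit distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the nonparametric maximum likelihood estimator (NPMLE) in a mixture with known, varying weights under multiplicative censoring. The components live on $[0,1]$ and their censored densities are bounded. Let $n/\rho_n\to\infty$ be the effective sample size of the target component, and let $\tau_n$ be the total dispersion of the weights. When the weights are bounded away from zero, we prove that the squared $\mathbb L^2$ error for the censored density is $O_p(\rho_n\tau_n^{1/3}/n)$. With two components the NPMLE is then always consistent. With three components we give a family of models in which it is consistent if and only if $n/\rho_n\gg\tau_n^{1/3}$, although wavelet estimators remain consistent throughout. For designs with a nonsingular limit, and under a support condition, we find the joint cube-root limit law at points where each component is either locally absent or has a continuous positive density. When all components are present, the wavelet coefficients of the NPMLE attain, over a range of levels, the smallest asymptotic variance available to unbiased weighted estimators.

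**AMS 2000 subject classifications:** Primary 62G07, 62G20; secondary 62E20.

**Keywords and phrases:** Mixture, multiplicative censoring, maximum likelihood, monotone density, inconsistency, cube-root asymptotics.

## 1. Introduction

In the multiplicative censoring model of Vardi (1989), the data are
$$Y_i=U_iX_i,\qquad i\in\{1,\dots,n\},\tag{1.1}$$
where the $U_i$ are uniform on $[0,1]$ and all the $U_i,X_i$ are independent. If the $X_i$ have a common law, the $Y_i$ have a nonincreasing density and the NPMLE is the estimator of Grenander (1956). It has no tuning parameter, and its pointwise limit law is known (Prakasa Rao (1969)).

Chaubey, Chesneau and Doosti (2015) introduced a mixture version of (1.1), in which $X_i$ has density
$$\sum_{d=1}^m w_d(i)f_d.\tag{1.2}$$
The probability vectors $w(i)$ are known, and the target is one component $f_\nu$. They estimate its wavelet coefficients with the signed weights of Maiboroda (1996). Their rates depend on the design through an effective sample size $n/\rho_n$, and their estimators of a smooth $f_\nu$ are consistent as soon as $n/\rho_n\to\infty$.

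We ask whether maximum likelihood can replace these signed weights. It produces genuine distributions, and it can exploit the monotonicity that censoring imposes on every component. The answer has two parts.

- **Nearly collinear weights.** Suppose that the weights are bounded away from zero. With two components, $n/\rho_n\to\infty$ suffices for consistency (Theorem 5.1). With three it does not. A sufficient condition is $n/\rho_n\gg\tau_n^{1/3}$, where $\tau_n$ is defined in (2.1). It is also necessary in a family of models covering every order of $\tau_n$ (Theorem 5.2). When $\tau_n\asymp n$, the NPMLE thus breaks down at $\rho_n\asymp n^{2/3}$.
- **Weights with a nonsingular limit.** Under support and local regularity conditions, the NPMLE has a joint cube-root limit law (Theorem 5.3). It incurs no asymptotic cost for not knowing the components that are absent near the point of interest. When all components are present, its wavelet coefficients have optimal variance over a range of levels (Theorem 5.4).

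For uncensored mixtures, Ma and Wang (2012) showed that the usual unrestricted NPMLEs are inefficient or inconsistent. Efficiency can be restored by estimating optimal weights (see also Maiboroda, Sugakova and Doronin (2013)), and Yu, Li and Qin (2019) study a smoothed likelihood. The inconsistency found here is different, since it depends on the conditioning of the design. Its cause is overfitting in the well-determined directions, as in the suboptimal least squares estimator of Chatterjee (2014).

The closest limit theorem is that of Groeneboom, Maathuis and Wellner (2008) for current status data with competing risks. They also obtain coupled monotone processes. Their coupling matrix is diagonal plus rank one, and their tightness proof uses this structure. Our matrix is a general information matrix. We use instead an energy inequality iterated over scales, an idea from elliptic regularity theory (see Giaquinta (1983)). We follow them in deducing the existence of the limit from tightness, and its uniqueness from an integration by parts. The starting point of our global bounds is the device for convex models described in van de Geer (2000).

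Section 2 lists the assumptions and Section 3 describes the limit process. The estimators are defined in Section 4, the results are stated in Section 5, and Section 6 contains the proofs.

## 2. Assumptions

The number $m\ge2$ and the densities $f_d$ are fixed, while the weights may depend on $n$. Let $F_d$ be the distribution with density $f_d$. Put
$$g_d(y)=\int_y^1\frac{f_d(x)}x\,dx,\qquad p_i=w(i)\cdot g,\qquad \bar w=\frac1n\sum_{i=1}^nw(i),$$
where $g=(g_1,\dots,g_m)$. Then $p_i$ is the density of $Y_i$. The following conditions are in force throughout.

- Each $f_d$ vanishes outside $[0,1]$, and $g_d\le C_*$.
- There is $w_0>0$ such that $\bar w_d\ge w_0$ for all $d$.
- The matrix $\Gamma_n=n^{-1}\sum_iw(i)w(i)^\top$ is invertible, and $n/\rho_n\to\infty$, where
$$\rho_n=(\Gamma_n^{-1})_{\nu\nu},\qquad \tau_n=\sum_{i=1}^n|w(i)-\bar w|^2.\tag{2.1}$$

Maiboroda's weights $a_\nu(i)=(\Gamma_n^{-1}w(i))_\nu$ satisfy
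$$\frac1n\sum_ia_\nu(i)w_d(i)=\mathbf 1_{\{d=\nu\}},\qquad\frac1n\sum_ia_\nu^2(i)=\rho_n.\tag{2.2}$$
Hence $n^{-1}\sum_ia_\nu(i)(w_\nu(i)-\bar w_\nu)=1-\bar w_\nu$. By the Cauchy-Schwarz inequality,
$$w_0^2\,n/\rho_n\le\tau_n\le n.\tag{2.3}$$

The next conditions are used only where stated.

**(W)** $w_d(i)\ge w_0$ for all $d$ and $i$.

**(R)** The empirical distribution of $w(1),\dots,w(n)$ converges weakly to a law $Q$ such that $\int ww^\top dQ$ is invertible.

**(G)** One of the following holds.

- (G1) The supports of the $F_d$ contain a common interval $[x_1,1]$ with $x_1<1$.
- (G2) Condition (W) holds, the $f_d$ are bounded, and $1$ is the right endpoint of the union of the supports.

**(L)** There are $x_0\in(0,1)$ and a set $S\ni\nu$ such that, in a neighbourhood of $x_0$, $f_d$ is continuous and positive for $d\in S$ and vanishes for $d\notin S$.

Under (R) and (G),
$$I_n(y)=\frac1n\sum_i\frac{w(i)w(i)^\top}{p_i(y)}\longrightarrow I(y)=\int\frac{ww^\top}{w\cdot g(y)}\,dQ(w)$$
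uniformly on compact subsets of $[0,1)$. The eigenvalues of $I$ are bounded away from zero. Under (L) we set
$$A=\big(I_{dd'}(x_0)\big)_{d,d'\in S},\qquad q_d=f_d(x_0)/x_0.$$

## 3. A constrained Gaussian system

Let $W$ be a two-sided Brownian motion in $\mathbb R^S$ with $\operatorname{Cov}W(t)=|t|A$. A *solution* is a pair $(V,\ell)$ of $\mathbb R^S$-valued processes, with $V$ left-continuous, such that almost surely:

1. $\mu_d=q_d\,dt-dV_d$ is a nonnegative measure for each $d\in S$;
2. $\ell(t)=\ell(0)+A\int_0^tV(s)\,ds-W(t)$;
3. $\ell_d\ge0$ and $\int\ell_d\,d\mu_d=0$ for each $d\in S$;
4. $\int_{t-1}^{t+1}(|V|^2+|\ell|)=O(\log|t|)$ as $|t|\to\infty$.

**Proposition 3.1.** *Two solutions driven by the same $W$ have the same $V$.*

Existence is part of Theorem 5.3. If $S=\{\nu\}$, then $V(t)-q_\nu t$ is the slope of the least concave majorant of $W(t)/A-q_\nu t^2/2$. In that case $V(0)$ has the law of $(4q_\nu/A)^{1/3}\mathbb Z$, where $\mathbb Z$ is the location of the maximum of standard two-sided Brownian motion minus $t^2$. In general the coordinates interact through $A$.

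## 4. Estimators

### 4.1. Weighted estimators

Put $T(\psi)=(x\psi)'$. For $\psi\in\mathcal C^1$ with compact support in $(0,\infty)$, we have $\int\psi\,dF_d=\int T(\psi)g_d$. By (2.2),
$$\frac1n\sum_{i=1}^na_\nu(i)\,T(\psi)(Y_i)\tag{4.1}$$
is unbiased for $\int\psi f_\nu$. The wavelet estimators of Chaubey, Chesneau and Doosti (2015) are built from (4.1).

### 4.2. The maximum likelihood estimator

An NPMLE is a vector $(\hat F_1,\dots,\hat F_m)$ of probability measures on $(0,\infty)$ that maximizes
$$\sum_{i=1}^n\log\hat p_i(Y_i),\qquad\text{where}\quad\hat p_i=w(i)\cdot\hat g,\quad\hat g_d(y)=\int_{[y,\infty)}\frac{d\hat F_d(x)}x.$$
Moving mass down to the nearest observation never lowers the likelihood. The problem is therefore a concave maximization over a product of simplices, and a maximizer exists. By Lemma 6.1, every maximizer is carried by the observations. Our results hold for any measurable choice.

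The plug-in counterpart of (4.1) is $\int\psi\,d\hat F_\nu$.

## 5. Results

Theorem 5.1 bounds the global error of the NPMLE.

**Theorem 5.1.** *Consider (1.1)–(1.2) under the standing assumptions of Section 2.*

*(i) We have $\|\hat g_\nu-g_\nu\|_2^2=O_p(\rho_nn^{-2/3})$.*

*(ii) Under (W),*
$$\|\hat g_\nu-g_\nu\|_2^2=O_p\big(\rho_n\tau_n^{1/3}/n\big).$$
*If in addition $m=2$, this is $O_p\big((\rho_n/n)^{2/3}\big)$.*

*In each case, if the bound tends to zero, then $\sup_x|\hat F_\nu(x)-F_\nu(x)|\to0$ in probability.*

To show that the factor $\tau_n^{1/3}$ is necessary, take $m=\nu=3$ and $n=2n'+N$, with weights
$$\begin{aligned}
w(i)&=\Big(\tfrac{1\pm\epsilon}4,\tfrac{1\mp\epsilon}4,\tfrac12\Big)&&\text{for $n'$ observations with each sign},\\
w(i)&=\Big(\tfrac18,\tfrac18,\tfrac34\Big)&&\text{for the other $N$ observations}.
\end{aligned}\tag{5.1}$$
Here $\epsilon=\epsilon_n\in(0,1/2]$, $N=N_n\to\infty$ and $N\le n\epsilon^2$. Condition (W) holds, and
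$$\rho_n=\frac{4n}N+\frac n{2n'}\asymp\frac nN,\qquad\tau_n\asymp n\epsilon^2.$$

**Theorem 5.2.** *Consider the design (5.1) under the standing assumptions. Suppose that $f_1=f_2$ vanishes on an interval on which $f_3$ is bounded and bounded away from zero. Then $\sup_x|\hat F_3(x)-F_3(x)|\to0$ in probability if and only if*
$$\frac{n/\rho_n}{\tau_n^{1/3}}\longrightarrow\infty.$$
*If this ratio is bounded, then for every $\alpha>0$ there is $\eta>0$ such that*
$$\liminf_{n\to\infty}\mathbb P\Big(\sup_x|\hat F_3(x)-F_3(x)|\ge\eta\Big)\ge1-\alpha.$$

**Remark 5.1.** Take $f_3(x)=2x$, and let $f_1=f_2$ be uniform on $[1/2,1]$. The wavelet estimators of Chaubey, Chesneau and Doosti (2015) are consistent for every $N\to\infty$. The NPMLE is inconsistent when $\epsilon=1/2$ and $N=O(n^{1/3})$.

The mechanism can be described as follows. Mass assigned to $\hat F_3$ gives the two large groups the same jump points. Splitting it between $\hat F_1$ and $\hat F_2$ lets each group fit its own noise. This gains about $\tau_n^{1/3}$ in log-likelihood, and only $N$ observations oppose it.

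We now turn to designs with a nonsingular limit.

**Theorem 5.3.** *Assume (R), (G) and (L). The system of Section 3 has a solution. Its process $V$ is stationary and is a measurable function of $W$. Moreover:*

*(i) For some $\eta>0$,*
$$\sup_{|x-x_0|\le\eta}|\hat g(x)-g(x)|=O_p\big((\log n/n)^{1/3}\big).$$

*(ii) We have the joint convergence*
$$n^{1/3}\Big(\hat g_d(x_0)-g_d(x_0),\ \hat F_d(x_0)-F_d(x_0)\Big)_{d\in S}\ \xrightarrow{\ d\ }\ \big(V_d(0),\,-x_0V_d(0)\big)_{d\in S}.$$

*(iii) For $d\notin S$, both $\hat g_d(x_0)-g_d(x_0)$ and $\hat F_d(x_0)-F_d(x_0)$ are $o_p(n^{-1/3})$.*

**Remark 5.2.** A component that is absent near $x_0$ still contributes observations there, through censoring. Yet the limit involves only the block $A$, which is the information available when the absent components are known. If $S=\{\nu\}$, the limit is Chernoff's law with information $I_{\nu\nu}(x_0)$, rather than the smaller $1/(I^{-1})_{\nu\nu}(x_0)$. The estimator does not use $S$.

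The last theorem concerns the density $f_\nu$. The function $\psi$ may be a wavelet, a scaling function or a kernel.

**Theorem 5.4.** *Assume (R), (G) and (L) with $S=\{1,\dots,m\}$. Let $\psi\in\mathcal C^2$ be nonzero with compact support. Put $\psi_n(x)=h^{-1/2}\psi((x-x_n)/h)$, where $h=h_n\to0$, $nh^3\to\infty$ and $x_n-x_0=O(h)$. Suppose either that $h=O(n^{-1/9})$, or that $f_d\le Cf_{d'}$ for all $d,d'$. Then*
$$h\sqrt n\Big(\int\psi_n\,d\hat F_\nu-\int\psi_nf_\nu\Big)\ \xrightarrow{\ d\ }\ \mathcal N\big(0,\ x_0^2\|\psi'\|_2^2\,(A^{-1})_{\nu\nu}\big).$$

**Remark 5.3.** For (4.1), the factor $(A^{-1})_{\nu\nu}$ is replaced by $\lim n^{-1}\sum_ia_\nu^2(i)p_i(x_0)$. By the Gauss-Markov theorem, $(I_n^{-1})_{\nu\nu}(x_0)$ is the minimum of $n^{-1}\sum_ia^2(i)p_i(x_0)$ over all weights satisfying the first identity in (2.2). The minimizing weights depend on the unknown $g$, and the NPMLE matches them without a pilot estimator.

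The gain can be arbitrarily large. Take $\nu=1$ and the weights $(1,0)$, $(\frac12,\frac12)$, $(0,1)$ in equal proportions. Then $a_1=(\frac52,1,-\frac12)$, and the ratio of the variances is at least $g_2(x_0)/(12g_1(x_0))$.

**Conclusion and perspectives.** Maximum likelihood improves on signed weights in the regular setting of Theorem 5.4, and it can fail for designs where signed weights still work. Theorem 5.2 shows that the condition of Theorem 5.1 is sharp in terms of $\rho_n$ and $\tau_n$. It does not classify every individual design. We also leave open:

- the limit law at a jump or an isolated zero of a component density;
- the integrated risk of thresholded plug-in coefficients;
- the case of unknown weights.

## 6. Proofs

The letters $c$ and $C$ denote positive constants, and $0/0=0$. Put $\delta=n^{-1/3}$ and $e=\hat g-g$. For a function $s(i,y)$, write
$$P_ns=\frac1n\sum_is(i,Y_i),\quad\langle s\rangle=\frac1n\sum_i\int_0^1s(i,y)\,dy,\quad Ps=\langle sp\rangle,\quad\mathbb G=P_n-P,$$
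and $\|s\|_P^2=Ps^2$. "Entropy" means bracketing entropy for $\|\cdot\|_P$. The $d$-th basis vector is $\iota_d$. For a left-continuous function $\varphi$ of bounded variation vanishing on $(1,\infty)$, let $D\varphi=-d\varphi$, so that $\varphi(y)=D\varphi([y,1])$.

We often use the following fact. Monotone functions that converge in $\mathbb L^2$ to a continuous function converge locally uniformly in the interior.

### 6.1. Auxiliary results

Define
$$\theta_d=P_n(w_d\hat g_d/\hat p),\qquad\kappa=\theta-\bar w,\qquad L_d(x)=\theta_dx-P_n(w_d\mathbf 1_{(0,x]}/\hat p).$$
Note that $\sum_d\theta_d=1$. For an $\mathbb R^m$-valued $\varphi$, Fubini's theorem gives
$$\Phi(\varphi):=\int L\cdot D\varphi=\theta\cdot\int\varphi-P_n(w\cdot\varphi/\hat p).\tag{6.1}$$

**Lemma 6.1.** *We have $L_d\ge0$, $\int L_d\,d\hat F_d=0$ and $\hat g_d(0+)=O_p(1)$.*

*Proof.* Mix $\hat F_d$ with a point mass at $x$. The derivative of the log-likelihood in this direction is $-nL_d(x)/x$, so $L_d\ge0$. The definition of $\theta_d$ gives $\int x^{-1}L_d\,d\hat F_d=0$, so $L_d$ vanishes $\hat F_d$-almost everywhere. Since $L_d$ is strictly increasing between observations, $\hat F_d$ is carried by the observations.

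Let $x$ be its smallest atom. On $(0,x]$ we have $\hat p\ge w_d\hat g_d(0+)$. Hence $L_d(x)=0$ gives
$$\theta_d\,\hat g_d(0+)\le\sup_{t>0}t^{-1}P_n\mathbf 1_{(0,t]}.$$
The right side is $O_p(1)$ by Lemma A.3, because $C_*Y_i$ dominates the probability integral transform of $Y_i$. Finally, $L_d(1)\ge0$ and $y\hat p_i(y)\le1$ give
$$\theta_d\ge P_n(w_dy)\ge w_0/(2C_*)-o_p(1).\qquad\square$$

When proving $O_p$ and $o_p$ statements, we may therefore assume that the $\hat g_d$ are bounded by a constant.

**Lemma 6.2.** *Let $\tau\to\infty$ with $\tau\le n$, and put $\sigma^2=\tau^{1/3}/n$. Let $\mathcal V$ be a uniformly bounded class with $\|v\|_P\le C\sqrt{\tau/n}$ and entropy $H(s)\le C\sqrt{\tau/n}/s$. With probability tending to one,*
$$|\mathbb Gv|\le C\sigma(\sigma+\|v\|_P)\qquad\text{for all }v\in\mathcal V.$$

*Proof.* Apply Lemma A.1 with $t=\tau^{1/3}$ to $\{\|v\|_P\le2^j\sigma\}$. The resulting bound is $C2^j\sigma^2$. Only $O(\log\tau)$ values of $j$ are needed, so a union bound concludes. $\square$

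Put
$$u=\frac{\hat p-p}{\hat p+p},\qquad\Delta=\langle u^2(\hat p+p)\rangle,\qquad u_*=\frac{2u^2}{1+u}\ge0.$$

**Proposition 6.1.** *We have*
$$\Delta+\Phi(g)+P_nu_*=O_p(\delta^2).\tag{6.2}$$
*Let $\varphi$ range over a deterministic family for which $w\cdot\varphi=sp$, where the functions $s$ are uniformly bounded and have entropy at most $C/t$ at radius $t$. Then, uniformly over the family,*
$$\Phi(\varphi)=\kappa\cdot\int\varphi+\langle s(\hat p-p)\rangle-\mathbb Gs+O_p(\delta^2).\tag{6.3}$$

*Proof.* We use the identities
$$p/\hat p=1-2u+u_*,\qquad2up=\hat p-p-u^2(\hat p+p).\tag{6.4}$$
By (6.1), $0\le\Phi(g)=1-P_n(p/\hat p)$. Thus
$$\Delta+\Phi(g)+P_nu_*=2\mathbb Gu.$$
The function $u$ is a Lipschitz function of $\sqrt{\hat p/p}$, and the $\sqrt{\hat g_d}$ are monotone and bounded. By Lemma A.2, $u$ belongs to a class of entropy at most $C/t$. Since $\|u\|_P^2\le\Delta$, Lemma 6.2 with $\tau=n$ gives $|\mathbb Gu|\le C\delta(\delta+\sqrt\Delta)$. This proves (6.2).

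Inserting (6.4) in (6.1) gives (6.3), with remainder
$$2\mathbb G(su)-\langle su^2(\hat p+p)\rangle-P_n(su_*).$$
This is $O_p(\delta^2)$ by (6.2) and Lemma 6.2 applied to the products $su$. $\square$

### 6.2. Proof of Theorem 5.1

By (2.2), every vector function $\gamma$ satisfies
$$\|\gamma_\nu\|_2^2\le\rho_n\langle(w\cdot\gamma)^2\rangle.\tag{6.5}$$
Taking $\gamma=e$ and using (6.2) proves (i). The assertion on $\hat F_\nu$ follows from monotonicity and the formula
$$\hat F_d(x)-F_d(x)=\int_0^xe_d-x\,e_d(x+).\tag{6.6}$$

For (ii), we compare $\hat g$ with a copy of $g$ that has exactly the same pooled density as $\hat g$. This removes the fluctuations of the pooled sample from the comparison.

*Step 1: the comparison vector.* Put $\pi=\bar w\cdot g$ and $\hat\pi=\bar w\cdot\hat g$. By the Cauchy-Schwarz inequality,
$$\int\frac{(\hat\pi-\pi)^2}{\hat\pi+\pi}\le\Delta.\tag{6.7}$$
All the $g_d$ are continuous and nonincreasing, so $\bar w_d|g_d(x)-g_d(y)|\le|\pi(x)-\pi(y)|$. Hence $g_d=\phi_d(\pi)$, where $\phi_d$ is nondecreasing, $w_0^{-1}$-Lipschitz and zero at zero. Extend $\phi_d$ with slope one beyond $\pi(0)$. Then $\sum_d\bar w_d\phi_d(t)=t$ for all $t\ge0$.

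Let $m_d=\int\phi_d(\hat\pi)$ and $m_*=\max_dm_d$. We have $\sum_d\bar w_dm_d=1$ and $|m_d-1|\le C\|\hat\pi-\pi\|_1$. Define
$$\tilde g_d=\frac{\phi_d(\hat\pi)}{m_*}+\Big(1-\frac{m_d}{m_*}\Big)\hat\pi.$$
Each $\tilde g_d$ is a nonincreasing density, and $\bar w\cdot\tilde g=\hat\pi$. With $R=|\hat\pi-\pi|+\hat\pi\|\hat\pi-\pi\|_1$, we have
$$|\tilde g-g|\le CR,\qquad\int\frac{R^2}{\hat\pi+\pi}\le C\Delta.\tag{6.8}$$

*Step 2: the drift.* Put
$$\tilde p=w\cdot\tilde g,\qquad\tilde u=\frac{\hat p-\tilde p}{\hat p+\tilde p},\qquad\tilde\Delta=\langle\tilde u^2(\hat p+\tilde p)\rangle,\qquad\lambda_i=|w(i)-\bar w|.$$
By (W), $p_i\asymp\pi$ and $\hat p_i\asymp\tilde p_i\asymp\hat\pi$. Since $\hat p-\tilde p=(w-\bar w)\cdot(\hat g-\tilde g)$, we have $|\tilde u|\le C_1\lambda$. By (6.7), $\int_{\{\hat\pi<\pi/2\}}\pi\le C\Delta$. Consequently,
$$\langle\tilde u^2(\hat\pi+\pi)\rangle\le C\mathcal D,\qquad\text{where}\quad\mathcal D=\tilde\Delta+\tau_n\Delta/n.$$

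The analogue of (6.4) for $\tilde u$ gives
$$0\le\Phi(\tilde g)\le2P_n\tilde u,\qquad2P\tilde u=-\tilde\Delta+2\langle\tilde u(p-\tilde p)\rangle.\tag{6.9}$$
For each $y$, the sum over $i$ of $\tilde u(\hat p+\tilde p)$ is zero. In the last bracket we may therefore replace $p-\tilde p$, on $\{\hat\pi>0\}$, by
$$p-\tilde p-(\pi-\hat\pi)\frac{\hat p+\tilde p}{2\hat\pi}=(w-\bar w)\cdot\Big(g-\tilde g-(\pi-\hat\pi)\frac{\hat g+\tilde g}{2\hat\pi}\Big).$$
This is bounded by $C\lambda R$. On $\{\hat\pi=0\}$ we have $\tilde u=0$. By (6.8) and the Cauchy-Schwarz inequality,
$$|\langle\tilde u(p-\tilde p)\rangle|\le C(\tau_n\Delta/n)^{1/2}\mathcal D^{1/2}.\tag{6.10}$$

*Step 3: the noise.* Let $\chi=\min(1,2\hat\pi/\pi)$ and $v=\chi\tilde u+C_1\lambda(1-\chi)$. Then $v\ge\tilde u$, and
$$P(v-\tilde u)\le C\sqrt{\tau_n/n}\,\Delta,\qquad\|v\|_P^2\le C\mathcal D.\tag{6.11}$$
We can write $v=\Xi_i(z)$, where $z=(z^1,z^2)=(\hat g,\tilde g)/\pi$ and
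$$\Xi_i(z)=\chi(z)\frac{(w(i)-\bar w)\cdot(z^1-z^2)}{w(i)\cdot(z^1+z^2)}+C_1\lambda_i(1-\chi(z)),\qquad\chi(z)=\min\big(1,\bar w\cdot(z^1+z^2)\big).$$
On $[0,\infty)^{2m}$, (W) gives $|\Xi_i|\le C\lambda_i$ and $|\nabla\Xi_i|\le C\lambda_i/(1+|z|)$. Thus $\Xi_i$ is $C\lambda_i$-Lipschitz in the square roots of the coordinates of $z$. Bracket the $2m$ monotone functions $\sqrt{\hat g_d},\sqrt{\tilde g_d}$ by Lemma A.2, and use $p_i\le C\pi$. This shows that $v$ belongs to a class satisfying Lemma 6.2 with $\tau=\tau_n$. Therefore, with $\sigma^2=\tau_n^{1/3}/n$,
$$|\mathbb Gv|\le C\sigma(\sigma+\mathcal D^{1/2})\tag{6.12}$$
with probability tending to one.

*Step 4: conclusion.* Since $\tau_n\le n$, (6.2) gives $\tau_n\Delta/n\le\sqrt{\tau_n/n}\,\Delta=O_p(\sigma^2)$. Combine (6.9)–(6.12) with $P_n\tilde u\le P\tilde u+P(v-\tilde u)+\mathbb Gv$. We obtain $\tilde\Delta+\Phi(\tilde g)\le O_p(\sigma)(\sigma+\tilde\Delta^{1/2})$, and hence
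$$\tilde\Delta+\Phi(\tilde g)=O_p(\tau_n^{1/3}/n).\tag{6.13}$$
Now (6.5) gives $\|\hat g_\nu-\tilde g_\nu\|_2^2=O_p(\rho_n\sigma^2)$. By (6.8), $\|\tilde g-g\|_2^2=O_p(\delta^2)$, and $\delta^2\le C\rho_n\sigma^2$ by (2.3). This proves the bound in (ii).

If $m=2$, then $\rho_n=1+2n(1-\bar w_\nu)^2/\tau_n$. Thus $\tau_n\le Cn/\rho_n$, which gives the stated rate. $\square$

### 6.3. Proof of Theorem 5.2

Sufficiency follows from Theorem 5.1. By passing to subsequences, it remains to prove the last assertion.

Put $r=(n\epsilon^2)^{-1/3}$ and suppose that $N\le C/r$. Then
$$r\to0,\qquad\delta\le r,\qquad n^{-1/2}=\epsilon r^{3/2},\qquad N/n\le C\epsilon^2r^2.$$
Let $z_i=\pm1$ on the two large groups and $z_i=0$ on the third. On both large groups $p_i$ equals $p_*=(g_1+g_3)/2$. Denote the two fitted densities by $\hat p_\pm$.

Choose a compact interval $J\subset(0,1)$ on which $f_1=0$, $c\le f_3\le C$ and $p_*\ge c$. By (6.2), $\hat p_\pm-p_*$ and $\hat\pi-\pi$ tend to zero in probability, uniformly on $J$. We shall bound from below
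$$t_n=\hat F_1(J)+\hat F_2(J).$$
In this proof, $K$ denotes random variables that are $O_p(1)$ and do not depend on the constant $M$ introduced below.

*Step 1: the functions $L_1$ and $L_2$ are small.* By (6.13), $\Phi(\tilde g)\le K\epsilon^2r^2$. Since $w_1+w_2-w_3=-\frac12\mathbf 1_{\{z=0\}}$,
$$L_1(x)+L_2(x)=L_3(x)+\vartheta x+\tfrac12P_n\big(\mathbf 1_{\{z=0\}}\mathbf 1_{(0,x]}/\hat p\big),\qquad\vartheta=\theta_1+\theta_2-\theta_3.$$
We have $\tilde g_1=\tilde g_2$. Integrating against $D\tilde g_1$ therefore gives $\vartheta\le\Phi(\tilde g)$. Integrating against $D\tilde g_3$ and using $\tilde g_3\le C\hat p$ then gives
$$\int(L_1+L_2)\,D\tilde g_3\le2\Phi(\tilde g)+CN/n\le K\epsilon^2r^2.\tag{6.14}$$
Next, $\hat p_+-\hat p_-=\epsilon(\hat g_1-\hat g_2)/2$, while $\tilde p$ is the same on the two large groups. Hence (6.13) and (6.7) give
$$\|\hat g_1-\hat g_2\|_2+\|\hat\pi-\pi\|_2\le Kr.\tag{6.15}$$

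*Step 2: test functions.* Let $\Psi$ be supported in the middle half of $J$, with $|\Psi|\le C$ and $|\Psi'|\le C/h$. The map $\pi$ is bi-Lipschitz on $J$. Define $\Theta=\Psi\circ\pi^{-1}$ on $\pi(J)$ and $\Theta=0$ elsewhere, and put $\hat\Psi=\Theta(\hat\pi)$.

With probability tending to one, every such $\hat\Psi$ is supported in $J$. Its variation is at most $C/h$, and $\|\hat\Psi-\Psi\|_2\le Kr/h$ by (6.15). On $\pi(J)$ the slope of $\phi_3$ is $1/\bar w_3$, so $|D\hat\Psi|\le Ch^{-1}D\tilde g_3$ as measures.

Apply (6.1) to $(\hat\Psi,-\hat\Psi,0)$. By (6.14),
$$\Big|(\theta_1-\theta_2)\int\hat\Psi-\frac\epsilon2P_n(z\hat\Psi/\hat p)\Big|\le K\epsilon^2r^2/h.\tag{6.16}$$
A direct calculation gives
$$P(z\hat\Psi/\hat p)=-\frac{\epsilon n'}{2n}\int\hat\Psi\,\frac{p_*}{\hat p_+\hat p_-}\,(\hat g_1-\hat g_2).\tag{6.17}$$

First take $h=1$ and a fixed nonzero $\Psi\ge0$. Then (6.17) is $O_p(\epsilon r)$. By Lemmas A.1 and A.2, $\mathbb G(z\hat\Psi/\hat p)=O_p(n^{-1/2})$. So (6.16) yields
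$$|\theta_1-\theta_2|\le K\epsilon^2r.\tag{6.18}$$

*Step 3: a test function aligned with the noise.* Fix $M\ge1$ and take $h=Mr$. Let $\psi$ be a nonzero smooth function with compact support and integral zero. Place a number of order $1/h$ of disjointly supported copies $\psi_l=\psi((\cdot-y_l)/h)$ in the middle half of $J$. Put
$$\xi_l=\mathbb G(z\psi_l/p_*),\qquad\Psi=\sum_l\operatorname{sign}(\xi_l)\psi_l.$$

We have $\mathbb E\xi_l^2\asymp h/n$ and $\mathbb E\xi_l^4\le C(h/n)^2$. By Hölder's inequality, $\mathbb E|\xi_l|\ge c\sqrt{h/n}$. Changing one observation changes $\sum_l|\xi_l|$ by at most $C/n$. By the Efron-Stein inequality, this sum has variance at most $C/n$. Since $(nh)^{-1/2}=\epsilon rM^{-1/2}$,
$$\mathbb G(z\Psi/p_*)=\sum_l|\xi_l|\ge\epsilon r\big(cM^{-1/2}-o_p(1)\big).\tag{6.19}$$

On each large group, $\hat\Psi/\hat p-\Psi/p_*$ is bounded and has variation at most $C/h$. Its $\mathbb L^2$ norm is at most $K/M+o_p(1)$. Functions with these sup-norm and variation bounds have entropy at most $C/(hs)$ at radius $s$. Restrict to $\{K\le K_0\}$ and apply Lemma A.1 with radius $CK_0/M$ and $t=h^{-1/2}$. This gives
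$$\big|\mathbb G\big(z\hat\Psi/\hat p-z\Psi/p_*\big)\big|\le\epsilon r\big(C\sqrt{K_0}/M+o_p(1)\big).\tag{6.20}$$

The primitive of $\Psi$ is $O(h)$ and vanishes outside $J$. Integration by parts gives
$$\Big|\int\Psi\,\frac{\hat g_1-\hat g_2}{p_*}\Big|\le Ch\big(t_n+\|\hat g_1-\hat g_2\|_2\big).$$
With (6.15) and (6.17), it follows that
$$|P(z\hat\Psi/\hat p)|\le\epsilon r\big(CMt_n+K/M+o_p(1)\big).\tag{6.21}$$
Finally, $|\int\hat\Psi|\le K/M$ because $\int\Psi=0$.

*Step 4: conclusion.* Given $\alpha$, choose $K_0\ge1$ so that all the variables $K$ are at most $K_0$ with probability at least $1-\alpha$. Insert (6.18)–(6.21) in (6.16) and divide by $\epsilon^2r$. On that event,
$$cM^{-1/2}\le CMt_n+CK_0^2/M+o_p(1).$$
Choose $M$ so large that $CK_0^2/M\le cM^{-1/2}/2$. Then $t_n\ge cM^{-3/2}/(2C)-o_p(1)$.

By (6.6) and (6.7), $\bar w\cdot(\hat F(J)-F(J))\to0$ in probability. Since $\bar w\to(\frac14,\frac14,\frac12)$ and $F_1(J)=F_2(J)=0$,
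$$F_3(J)-\hat F_3(J)=t_n/2+o_p(1).$$
This proves the theorem. $\square$

### 6.4. Proofs of Proposition 3.1 and Theorem 5.3

*Proof of Proposition 3.1.* Let $(V^1,\ell^1)$ and $(V^2,\ell^2)$ be solutions. Put $v=V^1-V^2$ and $\ell=\ell^1-\ell^2$. Then $\ell'=Av$, and condition 4 gives $|\ell(t)|=O(\log|t|)$. The derivative of $\Upsilon=\frac12\ell^\top A^{-1}\ell$ is $\ell\cdot v$. By conditions 1 and 3,
$$d(\ell\cdot v)=v^\top Av\,dt+\ell^1\cdot d\mu^2+\ell^2\cdot d\mu^1\ge v^\top Av\,dt.$$
Thus $\Upsilon$ is convex. It grows sublinearly, so it is constant, and $v=0$. $\square$

The proof of Theorem 5.3 has three parts. The first shows that the mass constraints and the absent components have a negligible local effect. The second gives the local rate, and the third identifies the limit.

**Part I: Removal of the nonlocal terms**

**Proposition 6.2.** *Under (R) and (G),*
$$|\kappa|+\sup_x\Big|\int_0^xe\Big|=o_p(\delta).$$

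*Proof.* By (R) and (6.2), $\|e\|_2=O_p(\delta)$. Taking $\varphi=g_d\iota_d$ in (6.3) gives $\kappa=O_p(\delta)$. Taking $\varphi=\mathbf 1_{(0,x]}\iota_d$ gives, uniformly on compact subsets of $[0,1)$,
$$L(x)=\int_0^x(I_ne+\kappa)+o_p(\delta).\tag{6.22}$$

Suppose that the proposition fails. Along a subsequence, we can select one outcome for each $n$ so that the above bounds and (6.2) hold deterministically, while the left side of the proposition exceeds $c\delta$. For (6.22), use compact sets increasing slowly to $[0,1)$. Pass to a further subsequence such that $e/\delta\to v$ weakly in $\mathbb L^2$ and $\kappa/\delta\to\gamma$. Then $\int_0^1v=0$, and locally uniformly on $[0,1)$,
$$L/\delta\to\ell,\qquad\ell(x)=\int_0^x(Iv+\gamma).$$
Weak convergence implies uniform convergence of primitives. It therefore suffices to show that $v=0$ and $\gamma=0$.

Let $\Sigma_d$ be the support of $F_d$. Since $\int L_dDg_d=O(\delta^2)$, the function $\ell_d$ vanishes on $\Sigma_d\cap[0,1)$. So $\ell_d'=0$ almost everywhere on this set.

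On a connected component of $(0,1)\setminus\Sigma_d$, the functions $e_d/\delta$ are nonincreasing. Hence $v_d$ is nonincreasing there, and $D\hat g_d/\delta\to Dv_d$ vaguely. Lemma 6.1 gives $\ell_dDv_d=0$, so $(\ell_dv_d)'=\ell_d'v_d$ on that interval.

At distance $t$ from an endpoint other than $1$, we have $\ell_d=o(t^{1/2})$, because $\ell_d'$ is square integrable there. Also $v_d=o(t^{-1/2})$, because $v_d$ is monotone and square integrable. The boundary terms thus vanish. Summing over the intervals and over $d$, we get, for almost every $x<1$,
$$\ell(x)\cdot v(x)=\int_0^xv^\top Iv+\gamma\cdot\int_0^xv.$$
As $x\to1$, the right side tends to $E=\int_0^1v^\top Iv$.

Under (G1), $\ell=0$ near $1$, so $E=0$.

Under (G2), put $g_+=\sum_dg_d$ and $t(x)=\int_0^x1/g_+$. Near $1$ we have $g_+(x)\le C(1-x)$, so $t(x)\to\infty$. By (R), $\Delta\ge c\int|e|^2/(\hat\pi+\pi)$. Lower semicontinuity on compact subsets of $(0,1)$ then gives $\int_0^1|v|^2/g_+<\infty$. Since $|I|\le C/g_+$, it follows that $|\ell(x)|\le C\sqrt{t(x)}$ near $1$. If $E>0$, then $|v|^2\ge c/t$ near $1$. This gives $\int|v|^2/g_+\ge c\int^\infty dt/t=\infty$, a contradiction.

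In both cases $v=0$. Then $\ell_d(x)=\gamma_dx$ vanishes on $\Sigma_d\cap(0,1)$, so $\gamma=0$. $\square$

Fix a compact interval $J$ centred at $x_0$, inside the neighbourhood in (L). On $J$ we have $\sup|e|=o_p(1)$. For $d\in S$, the function $q_d(x)=f_d(x)/x$ lies between positive constants $c_0$ and $C_0$ on $J$. For $d\notin S$, $e_d$ is monotone on a neighbourhood of $J$. Proposition 6.2 therefore gives
$$\zeta:=|\kappa|+\max_{d\notin S}\sup_J|e_d|=o_p(\delta).\tag{6.23}$$
Together with (6.6) and Proposition 6.2, this proves (iii).

**Part II: The local rate**

For $B=B(x,r)=[x-r,x+r]\subset J$, let $\|\cdot\|_B$ be the sum of the supremum norm and the variation on $B$. Let $Z(x,r)$ be the supremum of $|\mathbb G(k\mathbf 1_{B'})|$ over intervals $B'\subset B$ and over
$$k\in\{1,\ w_d/p,\ w_dw_{d'}/p^2:\ 1\le d,d'\le m\}.$$
This class has entropy at most $C\sqrt r/s$ at radius $s$. By Lemma A.1, for $t\ge1$,
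$$\mathbb P\big(Z(x,r)>C(\sqrt{rt/n}+t/n)\big)\le C\exp(-t).\tag{6.24}$$
If $\phi$ is supported in $B$, integration by parts gives $|\mathbb G(k\phi)|\le C\|\phi\|_BZ(x,r)$.

Now insert in (6.1) the identity
$$\frac1{\hat p}=\frac1p-\frac{w\cdot e}{p^2}+\frac{(w\cdot e)^2}{p^2\hat p}.$$
With probability tending to one, $\sup_J|e|$ is small enough to give $\hat p\ge c$ on $J$. Then every $\varphi$ supported in $B$ satisfies
$$\Big|\Phi(\varphi)-\int\varphi\cdot(I_ne+\kappa)+\mathbb G(w\cdot\varphi/p)\Big|\le C\|\varphi\|_B\Big(\|e\|_BZ(x,r)+r\sup_B|e|^2\Big).\tag{6.25}$$

Define the energy
$$\mathcal E(x,r)=r^{-3}\sum_{d\in S}\int_{B(x,r)}(e_d^2+L_d).$$

**Lemma 6.3.** *Suppose that $\hat p\ge c$ on $J$, $\zeta\le r$ and $\mathcal E(x,r)\le\varepsilon\le1$. Then $|e_d|\le C\varepsilon^{1/3}r$ on $B(x,3r/4)$ for $d\in S$, and*
$$\mathcal E(x,r/2)\le C_2\Big(\varepsilon^{4/3}+\frac\zeta r+\frac{Z(x,r)}{r^2}+r\Big).\tag{6.26}$$

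*Proof.* For $d\in S$, the function $e_d(y)-C_0y$ is nonincreasing. Suppose that $|e_d|=a$ at a point of $B(x,3r/4)$. Then $|e_d|\ge a/2$ on an adjacent interval of length at least $c\min(a,r)$. Thus $a^2\min(a,r)\le C\varepsilon r^3$, which proves the first claim. By monotonicity, $\|e\|_{B(x,3r/4)}\le Cr$.

Let $\omega$ be a smooth function with values in $[0,1]$, equal to one on $B(x,r/2)$, supported inside $B(x,3r/4)$, and such that $|\omega'|\le C/r$. Take $\varphi_d=\omega e_d$ for $d\in S$, and $\varphi_d=0$ otherwise. Since $L_dD\hat g_d=0$,
$$\Phi(\varphi)=-\sum_{d\in S}\int L_d\big(\omega q_d+\omega'e_d\big).$$
We have $|\omega'e_d|\le C\varepsilon^{1/3}$ and $\|\varphi\|_B\le Cr$. Apply (6.25) on $B(x,3r/4)$. It gives
$$\int\omega\,e_S^\top(I_n)_{SS}\,e_S+\sum_{d\in S}\int\omega q_dL_d\le C\big(\varepsilon^{4/3}r^3+\zeta r^2+rZ(x,r)+r^4\big).$$
The left side is at least $cr^3\mathcal E(x,r/2)$. $\square$

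Choose $\varepsilon\le1$ with $C_2\varepsilon^{1/3}\le1/4$. Then choose $\eta$ with $C_2\eta\le\varepsilon/4$ and $B(x_0,3\eta)\subset J$. For integers $l$ with $|l|\delta\le2\eta$, put
$$y_l=x_0+l\delta,\qquad r_l=M\delta\log^{1/3}(2+|l|).$$
Consider the radii $r=2^jr_l\le\eta$, $j\ge0$. Apply (6.24) with $t$ a small multiple of $nr^3$. The probability that $C_2Z(y_l,r)>\varepsilon r^2/4$ for some $l$ and $j$ is at most
$$C\sum_{l\in\mathbb Z}\sum_{j\ge0}(2+|l|)^{-c8^jM^3}.$$
This tends to zero as $M\to\infty$, uniformly in $n$.

By (6.23), $C_2\zeta/\delta\le\varepsilon/4$ with probability tending to one. By (6.2), $\int_J\sum_{d\in S}(e_d^2+L_d)=o_p(1)$. So, with probability tending to one, $\mathcal E(y_l,r)\le\varepsilon$ for every $l$ at the largest radius, which exceeds $\eta/2$.

On these events, (6.26) carries the bound $\mathcal E\le\varepsilon$ from each radius to the next smaller one. It therefore holds at $r_l$. Hence there is $K=O_p(1)$ such that, for all $l$,
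$$\sum_{d\in S}\int_{B(y_l,\delta)}(e_d^2+L_d)\le K\delta^3\log(2+|l|),\qquad\sup_{B(y_l,\delta)}|e|\le K\delta\log^{1/3}(2+|l|).\tag{6.27}$$
This proves (i).

**Part III: The limit law**

Define
$$V_n(t)=\frac{e_S(x_0+\delta t)}\delta,\qquad\ell_n(t)=\frac{L_S(x_0+\delta t)}{\delta^2},\qquad W_n(t)=\delta^{-2}\,\mathbb G\Big(\frac{w_S}p\big(\mathbf 1_{(0,x_0+\delta t]}-\mathbf 1_{(0,x_0]}\big)\Big).$$
The summands of $W_n$ are $O(\delta)$, and its covariance converges to that of $W$. Lindeberg's theorem gives convergence of the finite-dimensional distributions. The bound (6.24), on intervals whose length is a small multiple of $\delta$, gives asymptotic equicontinuity. Thus $W_n$ converges in law to $W$, locally uniformly.

Apply (6.25) to indicators of intervals with one endpoint at $x_0$. By (6.23) and (6.27), locally uniformly in $t$,
$$\ell_n(t)=\ell_n(0)+A\int_0^tV_n-W_n(t)+o_p(1).\tag{6.28}$$
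The functions $V_{n,d}(t)-C_0t$ are monotone, and they are locally bounded in probability by (6.27). So $V_n$ is tight in $\mathbb L^2_{\rm loc}$. By (6.27) and (6.28), $\ell_n(0)$ is tight too.

Take a subsequence along which $(V_n,\ell_n,W_n)$ converges in law, and use Skorokhod's representation. Then $\ell_n$ converges locally uniformly. The nonnegative measures $q_d(x_0+\delta t)\,dt-dV_{n,d}$ are rescaled versions of $D\hat g_d$, and they converge vaguely. Lemma 6.1 and (6.28) give conditions 1–3 of Section 3 in the limit, and (6.27) gives condition 4. So a solution exists.

Any two solutions can be coupled so that they share $W$ and are conditionally independent given $W$. By Proposition 3.1, their processes $V$ coincide. Hence $V$ is a measurable function of $W$, its law is unique, and the whole sequence $V_n$ converges.

A time shift of a solution is a solution for the shifted Brownian motion, so $V$ is stationary. Its paths have countably many jumps, so it is almost surely continuous at $0$. Monotonicity now gives $V_n(0)\to V(0)$ in law. Almost surely $x_0$ is not an observation. Thus (6.6) and Proposition 6.2 prove (ii). $\square$

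### 6.5. Proof of Theorem 5.4

Put $s_n=1/(h\sqrt n)=\delta^{3/2}/h$ and $\Lambda=\log(2+h/\delta)$. Take
$$\varphi=T(\psi_n)\,I_n^{-1}\iota_\nu.$$
This function is supported in $B=B(x_0,Ch)$, and
$$\int\varphi^\top I_ne=\int T(\psi_n)e_\nu=\int\psi_n\,d(\hat F_\nu-F_\nu).$$
The matrices $I_n^{-1}$ are uniformly Lipschitz on $J$. Hence $\|\varphi\|_B\le Ch^{-3/2}$ and $|\varphi'|\le Ch^{-5/2}$. Integration by parts gives $|\int\varphi|\le Ch^{1/2}$.

We examine the terms of (6.25). By (6.27),
$$\Phi(\varphi)=O_p(h^{-3/2}\delta^2\Lambda)=s_n\,O_p\big((\delta/h)^{1/2}\Lambda\big)=o_p(s_n).$$
We have $Z(x_0,Ch)=O_p(\sqrt{h/n})$ by (6.24). Also $\|e\|_B=o_p(1)$, by monotonicity and the continuity of $g$. So the right side of (6.25) is
$$o_p(s_n)+O_p(h^{-1/2}\delta^2\Lambda)=o_p(s_n).$$

It remains to bound $\kappa\cdot\int\varphi$. If $h=O(n^{-1/9})$, Proposition 6.2 shows that it is $o_p(\delta h^{1/2})=o_p(s_n)$.

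Suppose instead that $f_d\le Cf_{d'}$ for all $d,d'$. Then $p_i\asymp\pi$ and $|p_i'|\asymp|\pi'|$. The eigenvalues of $I_n$ are of order $1/\pi$, and $|I_n'|\le C|\pi'|/\pi^2$. Consequently,
$$|I_n^{-1}|\le C\pi,\qquad|(I_n^{-1})'|\le C\min_d|g_d'|.$$
Apply (6.3) to $\varphi^d=I_n^{-1}\iota_d$, extended by zero beyond $1$. We have $|\Phi(\varphi^d)|\le C\Phi(g)=O_p(\delta^2)$, and $\langle s(\hat p-p)\rangle=\int e_d=0$. It follows that
$$\Big(\int_0^1I_n^{-1}\Big)\kappa=O_p(n^{-1/2}).$$
Thus $\kappa=O_p(n^{-1/2})$, and again $\kappa\cdot\int\varphi=o_p(s_n)$.

In both cases,
$$\int\psi_n\,d(\hat F_\nu-F_\nu)=\mathbb G(w\cdot\varphi/p)+o_p(s_n).$$
The leading term is a sum of independent centred variables bounded by $Ch^{-3/2}/n=o(s_n)$. Its variance is
$$\frac1n\Big(\int T(\psi_n)^2(I_n^{-1})_{\nu\nu}+O(h)\Big)\sim s_n^2\,x_0^2\|\psi'\|_2^2\,(A^{-1})_{\nu\nu}.$$
Lindeberg's theorem completes the proof. $\square$

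## Appendix

**Lemma A.1 (Maximal inequality).** *Let the observations be independent, but not necessarily identically distributed. Let $\mathcal V$ be a class of functions bounded by one, with $\|v\|_P\le\sigma$ and bracketing entropy $H$. For $t\ge1$, with probability at least $1-2\exp(-t)$,*
$$\sup_{v\in\mathcal V}|\mathbb Gv|\le C\Big(\frac1{\sqrt n}\int_0^\sigma\sqrt{H(s)}\,ds+\frac{H(\sigma)}n+\sigma\sqrt{\frac tn}+\frac tn\Big).$$

See Massart (2007), Theorem 6.8. Suprema are taken in outer probability when necessary.

**Lemma A.2 (Monotone functions).** *For any probability measure on $\mathbb R$, the monotone functions with values in $[0,1]$ have $\mathbb L^2$ bracketing entropy at most $C/s$ at radius $s$, where $C$ is universal.*

See van der Vaart and Wellner (1996), Theorem 2.7.5. A function of bounded variation is a difference of two monotone functions, so the bound extends to such functions by scaling.

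**Lemma A.3 (Daniels).** *If $G_n$ is the empirical distribution function of $n$ independent uniform variables, then $\mathbb P(\sup_{t>0}G_n(t)/t\ge a)=1/a$ for $a\ge1$.*

See Daniels (1945).
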